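# Approximability of the scaled proximal subproblem in semidefinite-box constrained low-rank matrix optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies the proximal subproblem of the penalty $\nu\sum_{i>r}\lambda_i^p(X)$, $p\in(0,1]$, over the semidefinite box $0\preceq X\preceq I$. In the Frobenius norm, Liu, Lu, Chen and Dai solved it with one eigenvalue decomposition. We replace this norm by $\|B^{1/2}(\cdot)B^{1/2}\|_F$, where $(1-\delta)I\preceq B\preceq I$ and $0<\delta\le 1/2$, and determine the order of the least relative error with which the optimal value can be computed in polynomial time. Suppose that P $\ne$ NP, that $p$ and $\nu$ are fixed rationals, and that $r$ is part of the input. Then this error is of order $\delta$ if $p<1$ and $2(1-p)\nu<1$. It is of order $\delta^2$ in all other cases, and also for the rank constraint itself. The lower bounds hold for diagonal $B$. The order $\delta$ is attained by ignoring $B$, and the order $\delta^2$ by a new spectral algorithm.

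**Keywords:** rank constrained optimization, non-Lipschitz penalty, variable metric, proximal operator, hardness of approximation.

## 1 Introduction

We study the problem

$$F^*:=\min_{0\preceq X\preceq I}\ F(X):=\frac12\|B^{1/2}(X-C)B^{1/2}\|_F^2+\nu\sum_{i=r+1}^n\lambda_i^p(X),\tag{1.1}$$

where $B$ and $C$ are symmetric $n\times n$ matrices, $1\le r<n$, $p\in(0,1]$, $\nu\in(0,\infty]$, and $\lambda_1(X)\ge\dots\ge\lambda_n(X)$ are the eigenvalues of $X$. The value $\nu=\infty$ stands for the constraint $\operatorname{rank}(X)\le r$. The scaling matrix satisfies

$$(1-\delta)I\preceq B\preceq I,\qquad 0<\delta\le 1/2.\tag{1.2}$$

Liu, Lu, Chen and Dai [15] proved that the last term of (1.1) is an exact penalty for a rank constraint on the semidefinite box. They minimize the penalized objective by a proximal gradient method whose subproblem is (1.1) with $B=I$. Although this subproblem is nonconvex, they solve it globally by one eigenvalue decomposition and univariate root finding. A natural way to improve their method is to use a variable metric (see, for example, [5]). Scaled norms as in (1.1) are standard for correlation matrices [8, 11], one of the two applications in [15]. For $B=\operatorname{Diag}(w)^2$, the first term of (1.1) is the Hadamard-weighted loss $\frac12\|(ww^T)\circ(X-C)\|_F^2$. For $\nu=\infty$, a congruence turns (1.1) into the Frobenius projection onto $\{X:0\preceq X\preceq B,\ \operatorname{rank}(X)\le r\}$.

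Earlier results do not settle the complexity of (1.1). Low-rank approximation with general entrywise weights is NP-hard [9]. However, rank-one weights can be absorbed by a change of variables when there is no box [7, 9], and exact reductions for regularized problems are available under additional assumptions [6]. General quadratic optimization over Grassmann and Stiefel manifolds is NP-hard [14, 17]. The closest results we know concern special quadratics on the orthogonal group. Shu [16] proved NP-hardness of the unbalanced Procrustes problem, and Chen and Xia [4] proved it for trace minimization with a linear term. We need a hardness gap proportional to $n$, with data of bounded spectral norm and a symmetric witness, and we give a direct proof of such a gap.

The approximability of (1.1) turns out to be governed by the number

$$\alpha:=\min\left\{[2(1-p)\nu]^{\frac1{2-p}},\,1\right\}\tag{1.3}$$

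of [15, Lemma 4.1], which is the height of the jump in the scalar proximal map. We set $\alpha=1$ for $\nu=\infty$. Our results are the following, where $p,\nu,\delta$ are fixed and $n,r,B,C$ form the input.

- If $0<\alpha<1$, it is NP-hard to approximate $F^*$ within a factor $1+c\delta$, even for diagonal $B$. Here $c>0$ depends only on $p$ and $\nu$. The unscaled solution of [15] achieves the factor $1+6\delta$, so its error has the best possible order unless P $=$ NP.

- If $\alpha\in\{0,1\}$, a spectral algorithm achieves the factor $1+O(\delta^2)$, with an absolute constant. This case consists of $p=1$, of $2(1-p)\nu\ge1$, and of the rank constraint.

- If $\alpha\in\{0,1\}$, it is NP-hard to approximate $F^*$ within a factor $1+c\delta^2$, again for diagonal $B$ and some $c=c(p,\nu)>0$.

Thus, for every $p$ and $\nu$, exact solvability is lost under arbitrarily small diagonal scalings. Moreover, for small $\nu$ the non-Lipschitz penalties are harder to approximate than the penalty with $p=1$. The reason is that, when $0<\alpha<1$, a multiple eigenvalue of $C$ can split into three different eigenvalues of a minimizer. Otherwise it splits into at most two.

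Section 2 collects notation and two lemmas, and Section 3 gives the algorithms. Section 4 establishes the hardness of two auxiliary problems, from which Section 5 derives the lower bounds for (1.1). The reduction from the maximum cut problem is in the Appendix.

## 2 Notation and preliminaries

We write $\mathcal S^n$ for the symmetric matrices of order $n$, $\mathcal O^n$ for the orthogonal ones, and $\langle X,Y\rangle=\operatorname{tr}(XY^T)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. A projector always means an orthogonal projector. Scalar functions act on $\mathcal S^n$ through the eigenvalues. If $(x_j,u_j)$ and $(y_i,w_i)$ are orthonormal eigenpairs of $X$ and $Y$, then

$$\|\varphi(X)-\varphi(Y)\|_F^2=\sum_{i,j}(u_j^Tw_i)^2(\varphi(x_j)-\varphi(y_i))^2.\tag{2.1}$$

Hence a 1-Lipschitz function $\varphi$ is also 1-Lipschitz on $\mathcal S^n$ in the Frobenius norm. With the convention $\infty\cdot0=0$, let

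$$\mathcal C:=\{X\in\mathcal S^n:0\preceq X\preceq I\},\quad \Theta(X):=\sum_{i>r}\lambda_i^p(X),\quad G_Y(X):=\tfrac12\|X-Y\|_F^2+\nu\Theta(X).$$

We denote the first term of (1.1) by $f(X)=\frac12\operatorname{tr}(B(X-C)B(X-C))$. The value $r=n$ is allowed in Sections 2 and 3.

In statements about complexity, $p$, $\delta$ and any finite $\nu$ are fixed rationals, the input is rational, and time is measured in the Turing model. To *approximate $F^*$ within a factor $\rho$* means to output a number in $[F^*,\rho F^*]$. Algorithms that output matrices are described in exact arithmetic, as in [15].

Let $\pi(t)$ be the projection of $t$ onto $[0,1]$. Following [15], put

$$V_1(t):=\min_{0\le x\le1}\left\{\tfrac12(x-t)^2+\nu x^p\right\},\qquad V_2(t):=\tfrac12(\pi(t)-t)^2,\qquad V:=V_1-V_2.$$

For finite $\nu$, the function $V$ is nondecreasing [15, Lemma 4.2], and for $x\in(0,1]$ we have

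$$\tfrac12(x-t)^2+\nu x^p=\tfrac12t^2+x\,(u(x)-t),\qquad u(x):=\tfrac x2+\nu x^{p-1}.\tag{2.2}$$

If $p=1$ or $\nu=\infty$, the minimizer defining $V_1(t)$ is unique and equals $z(t):=\pi(t-\nu)$, which is $0$ for $\nu=\infty$. In these cases $V_1$ and $V_2$ are convex, $V(t)=0$ for $t\le0$, and

$$V'(t)=g(t):=\pi(t)-z(t)=\max\{0,\min\{t,\,1,\,\nu,\,1+\nu-t\}\}.\tag{2.3}$$

The function $g$ is 1-Lipschitz. It is positive and concave on $J:=(0,1+\nu)$ and vanishes elsewhere. Integrating the Lipschitz bound gives $V\ge g^2/2$.

Part (ii) of the next lemma is the solution of the unscaled problem from [15]. We include the proof because we need the case of equality.

**Lemma 2.1.** *Let $Y\in\mathcal S^n$ and $X\in\mathcal C$. Let $u_j$ be orthonormal eigenvectors of $X$ for $x_j=\lambda_j(X)$, and let $Q=\sum_{j>r}u_ju_j^T$.*

*(i) $G_Y(X)\ge\operatorname{tr}V_2(Y)+\langle Q,V(Y)\rangle$.*

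*(ii) $\min_{\mathcal C}G_Y=\sum_{i\le r}V_2(\lambda_i(Y))+\sum_{i>r}V_1(\lambda_i(Y))$.*

*(iii) Suppose that $X$ minimizes $G_Y$ over $\mathcal C$. If $p=1$ or $\nu=\infty$, then $X=\pi(Y)-g(Y)Q$. If $\alpha=1$, then $x_j\in\{0,1\}$ for all $j>r$.*

*Proof.* Let $(y_i,w_i)$ be orthonormal eigenpairs of $Y$ with $y_i=\lambda_i(Y)$. By (2.1),

$$G_Y(X)=\sum_{j\le r}\sum_i(u_j^Tw_i)^2\,\tfrac12(x_j-y_i)^2+\sum_{j>r}\sum_i(u_j^Tw_i)^2\left[\tfrac12(x_j-y_i)^2+\nu x_j^p\right].$$

Bounding the scalar terms below by $V_2(y_i)$ and $V_1(y_i)$ proves (i). By Ky Fan's principle and the monotonicity of $V$, the bound in (i) is at least the right-hand side of (ii). That value is attained by the matrix with eigenvectors $w_i$ whose eigenvalues are the corresponding scalar minimizers. This proves (ii).

At a minimizer, therefore, $x_j$ solves its scalar problem at $y_i$ whenever $u_j^Tw_i\neq0$. If $p=1$ or $\nu=\infty$, this gives $Xu_j=\pi(Y)u_j$ for $j\le r$ and $Xu_j=z(Y)u_j$ for $j>r$, which is the first claim of (iii).

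The second claim is clear for $\nu=\infty$. If $\alpha=1$ and $\nu<\infty$, then $u$ is strictly decreasing on $(0,1]$. For $0<x<1$ we get
$$x(u(x)-t)>x(u(1)-t)\ge\min\{0,u(1)-t\}.$$
By (2.2), such an $x$ is never a scalar minimizer. □

**Lemma 2.2.** *Let $X^*$ solve (1.1), and put $C':=X^*-B(X^*-C)B$. Then $X^*$ minimizes $G_{C'}$ over $\mathcal C$, and $\|C'-C\|_F\le2\delta\|X^*-C\|_F$.*

*Proof.* Since $0\prec B\preceq I$,
$$F(X)\le f(X^*)+\langle B(X^*-C)B,X-X^*\rangle+\tfrac12\|X-X^*\|_F^2+\nu\Theta(X),$$
with equality at $X^*$. Thus $X^*$ minimizes the right-hand side, which is $G_{C'}$ plus a constant. The estimate follows from $\|Z-BZB\|_F\le2\delta\|Z\|_F$. □

## 3 Approximation algorithms for solving (1.1)

In this section we prove the upper bounds. All constants, including those in $O(\cdot)$, are absolute.

### 3.1 The unscaled solution

**Theorem 3.1.** *Assume (1.2), and let $X^0$ minimize $G_C$ over $\mathcal C$. Then*
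$$F^*\le F(X^0)\le G_C(X^0)\le(1+6\delta)F^*.$$

*Proof.* By (1.2), $(1-\delta)^2G_C\le F\le G_C$ on $\mathcal C$. Also, $(1-\delta)^{-2}\le1+6\delta$ for $\delta\le1/2$. □

**Remark 3.1.** The error of $X^0$ can be of order $\delta$ even for $\nu=\infty$. Take $r=1$, $B=\operatorname{Diag}(1-\delta,1)$ and $C=\operatorname{Diag}(1,1-\epsilon)$ with small $\epsilon>0$. Then $F(X^0)=(1-\epsilon)^2/2$, whereas $F^*\le(1-\delta)^2/2$.

### 3.2 A corrected spectral algorithm

The following algorithm removes the first-order error when $p=1$ or $\nu=\infty$. It uses four eigenvalue decompositions.

---

**Algorithm 1** Corrected spectral algorithm for (1.1) with $p=1$ or $\nu=\infty$

**Input:** $B$, $C$, $r$, $\nu$.

**Output:** a matrix $\hat X\in\mathcal C$ and an estimate $\omega$ of $F^*$.

**Step 1.** Set $\Delta=I-B$, $K=\pi(C)$, $R=C-K$ and $Y=C-\Delta R-R\Delta$.

**Step 2.** Set $\Gamma=g(Y)$ and $M=V(Y)-\Gamma\Delta\Gamma$. In an orthonormal eigenbasis of $Y$, the vectors with eigenvalues outside $J$ are also eigenvectors of $M$. Complete them to an orthonormal eigenbasis of $M$.

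**Step 3.** Let $Q$ be the projector onto $n-r$ vectors of this basis with the smallest eigenvalues of $M$. Set $P=I-Q$ and $\bar Y=PYP+QYQ$.

**Step 4.** Return
$$\hat X=\pi(\bar Y)P+z(\bar Y)Q,\qquad \omega=\operatorname{tr}(\Delta R^2)+\operatorname{tr}V_2(Y)+\sum_{i>r}\lambda_i(M).$$

---

**Theorem 3.2.** *There is an absolute constant $c_1$ with the following property. If $p=1$ or $\nu=\infty$, and (1.2) holds with $\delta\le1/4$, then*
$$F(\hat X)\le(1+c_1\delta^2)F^*,\qquad|\omega-F^*|\le c_1\delta^2F^*.$$

*Proof.* Let $X^*$ solve (1.1) and put $s=\sqrt{F^*}$. Then $\|X^*-C\|_F=O(s)$. Since $K$ is the projection of $C$ onto $\mathcal C$, we have $\|R\|_F=O(s)$ and $\|K-X^*\|_F=O(s)$. With $C'$ as in Lemma 2.2, it follows that

$$\|Y-C\|_F+\|C'-C\|_F=O(\delta s).\tag{3.1}$$

For $Z=X-C=(X-K)-R$, expanding $f$ gives the identity
$$f(X)=\tfrac12\|X-Y\|_F^2+\operatorname{tr}(\Delta R^2)-\|\Delta^{1/2}(K-X)\|_F^2-\tfrac12\|Y-C\|_F^2+\tfrac12\operatorname{tr}(\Delta Z\Delta Z).$$
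Suppose that $X\in\mathcal C$ has $F(X)<\infty$ and that, for some projector $Q'$,

$$\|K-X\|_F=O(s),\qquad\|K-X-\Gamma Q'\|_F=O(\delta s).\tag{3.2}$$

Then $\|Z\|_F=O(s)$. The identity and $0\preceq\Delta\preceq\delta I$ yield

$$F(X)=G_Y(X)+\operatorname{tr}(\Delta R^2)-\langle Q',\Gamma\Delta\Gamma\rangle+O(\delta^2s^2).\tag{3.3}$$

We first apply this to $X^*$. Let $Q^*$ be the projector associated with $X^*$ in Lemma 2.1. Lemmas 2.1(iii) and 2.2 give $X^*=\pi(C')-g(C')Q^*$. By (3.1) and the Lipschitz continuity of $\pi$ and $g$, the pair $(X^*,Q^*)$ satisfies (3.2). Hence (3.3) and Lemma 2.1(i) imply

$$F^*\ge\operatorname{tr}(\Delta R^2)+\operatorname{tr}V_2(Y)+\langle Q^*,M\rangle-O(\delta^2s^2)\ge\omega-O(\delta^2s^2).\tag{3.4}$$

We next show that $Q$ almost commutes with $Y$. From $V\ge g^2/2$ and $\delta\le1/4$ we get $M\succeq\Gamma^2/4$. Therefore, by (3.4),
$$\|\Gamma Q\|_F^2\le4\langle Q,M\rangle\le4\omega=O(s^2),$$
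and $T:=Q\Gamma\Delta$ satisfies $\|T\|_F=O(\delta s)$. Work in the eigenbasis of $Y$ used in Step 2, so that $Y=\operatorname{Diag}(y)$. The relation $QM=MQ$ reads
$$Q_{ij}\,(V(y_j)-V(y_i))=T_{ij}\,g(y_j)-g(y_i)\,T_{ji}.$$
If $y_i,y_j\in J$, the concavity of $g=V'$ gives
$$|V(y_j)-V(y_i)|\ge\tfrac12(g(y_i)+g(y_j))\,|y_j-y_i|.$$
Dividing by $g(y_i)+g(y_j)>0$, we obtain
$$|Q_{ij}|\,|y_j-y_i|\le2(|T_{ij}|+|T_{ji}|).$$
If $y_i\notin J$ or $y_j\notin J$, the choice of basis gives $Q_{ij}=0$ for $i\ne j$, so the same bound holds. Consequently,

$$\|Y-\bar Y\|_F=\|QY-YQ\|_F\le4\|T\|_F=O(\delta s).\tag{3.5}$$

Since $\bar Y$ commutes with $Q$, we have $\hat X=\pi(\bar Y)-g(\bar Y)Q\in\mathcal C$. By (3.1), (3.5) and $\|\Gamma Q\|_F=O(s)$, the pair $(\hat X,Q)$ satisfies (3.2). Choose orthonormal eigenvectors $u_j$ of $\bar Y$, the first $r$ of which span the range of $P$. Their eigenvalues are $u_j^TYu_j$. As $Y-\bar Y$ is orthogonal to $\hat X-\bar Y$,

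$$\begin{aligned}G_Y(\hat X)&\le\tfrac12\|Y-\bar Y\|_F^2+\sum_{j\le r}V_2(u_j^TYu_j)+\sum_{j>r}V_1(u_j^TYu_j)\\&\le O(\delta^2s^2)+\operatorname{tr}V_2(Y)+\langle Q,V(Y)\rangle.\end{aligned}$$

The second step uses (3.5) and Jensen's inequality. Now (3.3) gives $F(\hat X)\le\omega+O(\delta^2s^2)$. Both claims follow from this bound, (3.4) and $F^*\le F(\hat X)$. □

The remaining case with $\alpha\in\{0,1\}$ reduces to the rank constraint.

**Corollary 3.1.** *Suppose that $\nu<\infty$, $\alpha=1$, and (1.2) holds with $\delta\le1/4$. For $r\le j\le n$, let $f_j^*=\min\{f(X):X\in\mathcal C,\ \operatorname{rank}(X)\le j\}$. Let $\hat X_j$ be the output of Algorithm 1 for this rank constrained problem. Then*
$$F^*=\min_j\{f_j^*+\nu(j-r)\},\qquad\min_jF(\hat X_j)\le(1+c_1\delta^2)F^*.$$

*Proof.* Every $X\in\mathcal C$ of rank at most $j$ has $\Theta(X)\le j-r$. By Lemmas 2.1(iii) and 2.2, a solution $X^*$ of (1.1) has $\Theta(X^*)=\max\{\operatorname{rank}(X^*)-r,0\}$. These two facts prove the equality. The inequality then follows from Theorem 3.2. □

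**Corollary 3.2.** *Under (1.2), $F^*$ can be approximated in polynomial time within a factor $1+O(\delta)$. If $\alpha\in\{0,1\}$, the factor can be taken to be $1+O(\delta^2)$.*

*Proof.* For the first claim, use Theorem 3.1 and the formula in Lemma 2.1(ii). For the second, we may assume $\delta\le1/4$ and $c_1\delta^2\le1/2$, since otherwise the first claim suffices. Output $\omega/(1-c_1\delta^2)$. In the case of Corollary 3.1, take $\omega=\min_j\{\omega_j+\nu(j-r)\}$, where $\omega_j$ is the estimate of $f_j^*$.

It remains to account for finite precision. We have $F^*=0$ exactly when $C\in\mathcal C$ and $\operatorname{rank}(C)\le r$, which can be tested in rational arithmetic. Let $b$ be the input length. The nonzero eigenvalues of $C$ and $I-C$ have modulus at least $2^{-\operatorname{poly}(b)}$. Lemma 2.1(ii) and Theorem 3.1 therefore give $F^*\ge2^{-\operatorname{poly}(b)}$ whenever $F^*\ne0$. Our estimates involve only eigenvalues and fixed locally Lipschitz scalar functions, so they can be evaluated to any absolute accuracy $2^{-\operatorname{poly}(b)}$ in polynomial time. □

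## 4 Hardness of two auxiliary problems

In this section we show that two problems involving projectors are hard to solve with an error proportional to the dimension.

From now on, "const" denotes a number that does not depend on the optimization variable and is computable in polynomial time. All matrices that we construct have bounded spectral norm. Changing them by $\xi$ in spectral norm changes the relevant optimal values by $O(\xi n)$. All our gaps are proportional to $n$, so irrational entries and eigenvalue decompositions may be replaced by rational approximations. We do so without further mention, keeping the diagonal entries of $B$ in $[1-\delta,1]$.

**Lemma 4.1.** *There is $\gamma_0>0$ for which the following problem is NP-hard. The input consists of an even $m$, a diagonal $D\in\mathcal S^m$ with $I\preceq D\preceq6I$, a matrix $A\in\mathcal S^m$ with $\|A\|_2\le1$, and a number $\theta$. With*
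$$\psi(U):=-\operatorname{tr}(UDU^TD)-\langle A,U\rangle,$$
*one must distinguish between two cases:*

*(i) $\psi(S)\le\theta$ for some symmetric $S\in\mathcal O^m$ with $\operatorname{tr}S=0$;*

*(ii) $\psi(U)\ge\theta+\gamma_0m$ for all $U\in\mathcal O^m$.*

We prove this lemma in the Appendix. For even $n$, let $\mathcal G_n$ be the set of projectors of rank $n/2$ in $\mathcal S^n$. The map $P\mapsto S=2P-I$ identifies $\mathcal G_n$ with the symmetric orthogonal matrices of trace zero.

**Theorem 4.1.** *There is $\gamma_1>0$ such that, for either choice of sign, it is NP-hard to compute*
$$h_\pm^*:=\min_{P\in\mathcal G_n}h_\pm(P),\qquad h_\pm(P):=\pm\operatorname{tr}(PHPH)+\langle L,P\rangle,$$
*with absolute error $\gamma_1n$. Here $H$ is diagonal, $L\in\mathcal S^n$, and $\|H\|_2,\|L\|_2\le1$.*

*Proof.* The minimum of $\psi(2P-I)$ over $\mathcal G_m$ distinguishes the two cases of Lemma 4.1, and
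$$\psi(2P-I)=-4\operatorname{tr}(PDPD)+\langle4D^2-2A,P\rangle+\text{const}.$$
This gives the minus sign, up to normalization.

For the plus sign, let $n=2m$ and $H=\operatorname{Diag}(D,-D)$. Write $S=2P-I=\begin{pmatrix}S_1&U\\U^T&S_2\end{pmatrix}$. Then
$$\tfrac12\operatorname{tr}(SHSH)-\langle A,U\rangle=\tfrac12\operatorname{tr}(S_1DS_1D)+\tfrac12\operatorname{tr}(S_2DS_2D)+\psi(U)\ge\psi(U).$$
The function $\psi$ is concave, and $U$ lies in the spectral unit ball, which is the convex hull of $\mathcal O^m$. Hence the left-hand side is at least $\min_{\mathcal O^m}\psi$. This value is attained with $S_1=S_2=0$ and $U$ orthogonal. In terms of $P$, the left-hand side is $2\operatorname{tr}(PHPH)$ plus an affine function whose coefficient matrix has bounded spectral norm.

In both cases, replacing $(H,L)$ by $(H/\rho,L/\rho^2)$ for a large constant $\rho$ gives the norm bounds. □

The second problem concerns matrices with three possible eigenvalues.

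**Theorem 4.2.** *Let $\mathcal T_r:=\{T\in\mathcal S^{4r}:T^3=T,\ \operatorname{rank}(T)=3r\}$. There is $\gamma_2>0$ such that it is NP-hard to compute*
$$\min_{T\in\mathcal T_r}\ \langle A_1,T\rangle+\langle A_2,T^2\rangle\tag{4.1}$$
*with absolute error $\gamma_2r$, given $A_1,A_2\in\mathcal S^{4r}$ of spectral norm at most one.*

*Proof.* Take an instance $h_+$ of order $2r$. For a small constant $\zeta>0$, put $W=(I+\zeta H)^{1/2}$ and
$$A_1=\begin{pmatrix}0&W\\W&0\end{pmatrix},\qquad A_2=\begin{pmatrix}\zeta H+\frac{\zeta^2}4L&0\\0&-\zeta^{-3}I\end{pmatrix}.$$
The constants in $O(\cdot)$ below do not depend on $\zeta$. The matrix $Q=T^2$ ranges over all projectors of rank $3r$. Minimizing over $T$ with $Q$ fixed leaves
$$\chi(Q):=-\|QA_1Q\|_*+\langle A_2,Q\rangle.$$
If $Q=\operatorname{Diag}(P,I)$ with $P\in\mathcal G_{2r}$, then
$$\|QA_1Q\|_*=2\operatorname{tr}\big((P+\zeta PHP)^{1/2}\big)=2r+\zeta\langle H,P\rangle-\tfrac{\zeta^2}4\operatorname{tr}(PHPH)+O(\zeta^3r).$$
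Thus $\chi(Q)=\text{const}+\frac{\zeta^2}4h_+(P)+O(\zeta^3r)$ for such $Q$.

Now let $Q$ be any projector of rank $3r$. Put $P_0=I-Q$, $E=\operatorname{Diag}(I,0)$ and $d=r-\langle E,P_0\rangle\ge0$. Choose a projector $\tilde P_0\preceq E$ of rank $r$ whose range contains that of $EP_0$. Then $\tilde P_0P_0=EP_0$, and so $\|P_0-\tilde P_0\|_F^2=2d$. The projector $\tilde Q=I-\tilde P_0$ has the block form above, and
$$\chi(Q)\ge\chi(\tilde Q)-O(\sqrt{rd})+\zeta^{-3}d\ge\chi(\tilde Q)-O(\zeta^3r).$$
Hence (4.1) equals $\text{const}+\frac{\zeta^2}4(h_+^*+O(\zeta r))$. Fix $\zeta$ small in comparison with $\gamma_1$, apply Theorem 4.1, and divide $A_1,A_2$ by a constant. □

## 5 Lower bounds for problem (1.1)

In this section we show that the orders in Corollary 3.2 cannot be improved. Constants may now depend on $p$ and $\nu$, but not on $n$ or $\delta$. We use the expansion

$$f(X)=\tfrac12\operatorname{tr}(BXBX)-\langle BCB,X\rangle+\text{const}.\tag{5.1}$$

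Every instance below has $\|C\|_2=O(1)$, and hence $F^*\le F(0)=O(n)$. An approximation within a factor $1+\epsilon$ therefore determines $F^*$ with absolute error $O(\epsilon n)$.

**Theorem 5.1.** *Suppose that $0<\alpha<1$. There is $c=c(p,\nu)>0$ such that, for every rational $\delta\in(0,1/2]$, it is NP-hard to approximate $F^*$ within a factor $1+c\delta$ on instances with diagonal $B$ satisfying (1.2).*

*Proof.* The function $u$ in (2.2) satisfies $u''>0$ and $u'(\alpha)=0$. Put
$$t:=u(\alpha)=\frac\alpha2+\frac{\alpha}{2(1-p)}>\alpha,\qquad a:=\pi(t)>\alpha.$$
On $[0,1]$, the function $x(u(x)-t)$, extended continuously to $0$, is nonnegative and vanishes only at $0$ and $\alpha$. It has a positive second derivative at $\alpha$ and is asymptotic to $\nu x^p$ at $0$. So it is at least $c_2\operatorname{dist}(x,\{0,\alpha\})^2$ for some $c_2\in(0,1/2]$. Also, $(x-t)^2-(a-t)^2\ge(x-a)^2$ on $[0,1]$.

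Let $n=4r$. Let $\mathcal M\subset\mathcal C$ consist of the matrices with $r$ eigenvalues equal to $a$ and all others in $\{0,\alpha\}$. By (2.2), $G_{tI}$ takes a constant value $G^0$ on $\mathcal M$. Given $X\in\mathcal C$, replace its $r$ largest eigenvalues by $a$, and each of the others by a nearest point of $\{0,\alpha\}$. The resulting $\bar X\in\mathcal M$ satisfies

$$G_{tI}(X)\ge G^0+c_2\|X-\bar X\|_F^2.\tag{5.2}$$

Replacing the eigenvalues $a,\alpha,0$ by $0,1,-1$ is a bijection $X\mapsto T$ from $\mathcal M$ to $\mathcal T_r$. By interpolation, $T$ and $T^2$ are fixed polynomials of degree at most two in $X$. The objective of (4.1) thus equals, up to a constant,
$$\phi(X):=\langle H_1,X^2\rangle+\langle L_1,X\rangle,\qquad\|H_1\|_2,\|L_1\|_2=O(1).$$
On $\mathcal M$, the quantity $\operatorname{tr}(X^2-\alpha X)=ra(a-\alpha)$ is constant. By subtracting a bounded multiple of it, we may assume $H_1\preceq0$.

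Let $\tau=\tau_0\delta$ for a small constant $\tau_0>0$, and define
$$B=I+\tau H_1,\qquad BCB=tI-\tau L_1.$$
Then (1.2) holds. By (5.1),
$$F(X)=\text{const}+G_{tI}(X)+\tau\phi(X)+O(\tau^2n)\qquad(X\in\mathcal C).$$
The function $\phi$ is $O(\sqrt n)$-Lipschitz on $\mathcal C$. So (5.2) and completion of the square give
$$G_{tI}(X)+\tau\phi(X)\ge G^0+\tau\phi(\bar X)-O(\tau^2n).$$
Combining this with the values of $F$ on $\mathcal M$, we get
$$F^*=\text{const}+\tau\min_{\mathcal M}\phi+O(\tau^2n).$$
A factor $1+c\delta$ thus determines (4.1) with error $O((c/\tau_0+\tau_0)n)$. Choose $\tau_0$ and then $c$ so that this error is below $\gamma_2r$, and apply Theorem 4.2. Finally, $F^*$ is unchanged when $B$ and $C$ are conjugated by the same orthogonal matrix, so $B$ can be made diagonal. □

**Theorem 5.2.** *Suppose that $\alpha\in\{0,1\}$. There is $c=c(p,\nu)>0$ such that, for every rational $\delta\in(0,1/2]$, it is NP-hard to approximate $F^*$ within a factor $1+c\delta^2$ on instances with diagonal $B$ satisfying (1.2) and $r=n/2$.*

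*Proof.* Let $H,L$ be as in Theorem 4.1. It suffices to construct an instance with
$$F^*=\text{const}+\beta h_\pm^*$$
for one of the two signs, where $\beta$ is known and is at least a positive constant times $\delta^2$. A factor $1+c\delta^2$ then determines $h_\pm^*$ with error $O(cn)$. There are two cases.

Case 1): $\alpha=1$, or $p=1$ and $\nu\ge1$. If $\nu$ is finite, then $\nu\ge1/2$ and $u\ge1$ on $(0,1]$. This is clear for $p=1$. For $p<1$ it follows from $2(1-p)\nu\ge1$ and $u(x)\ge u(1)$.

Put $b=1-\delta/2$, $\kappa=(1-b^2)/4\ge\delta/5$ and $\tau=\delta/25$. Define
$$B=b(I+\tau H),\qquad BCB=(b^2+\kappa)I+b^2\tau H-\tfrac12b^2\tau^2L.$$
Then (1.2) holds. With $\varphi(x)=\frac12b^2x^2-(b^2+\kappa)x$, formula (5.1) gives

$$F(X)=\text{const}+\big[\operatorname{tr}\varphi(X)+\nu\Theta(X)\big]+\big[b^2\tau\langle H,X^2-X\rangle+\tfrac12b^2\tau^2h_+(X)\big].\tag{5.3}$$

For $x\in[0,1]$ we have $\varphi(x)-\varphi(1)\ge\kappa(1-x)$. For $x\in(0,1]$ and finite $\nu$,
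$$\varphi(x)+\nu x^p=x\left(b^2u(x)+(1-b^2)\nu x^{p-1}-b^2-\kappa\right)\ge\kappa x.$$
The bound $\varphi(x)+\nu x^p\ge\kappa x$ is trivial if $x=0$ or $\nu=\infty$.

Let $P$ be the projector onto $r$ leading eigenvectors of $X\in\mathcal C$. By these inequalities, replacing $X$ by $P$ lowers the first bracket of (5.3) by at least $\kappa\|X-P\|_*$. On $\mathcal C$, the gradient of the second bracket has spectral norm at most $3\tau+\frac32\tau^2\le\kappa$. Hence $F(P)\le F(X)$, and
$$F^*=\text{const}+\tfrac12b^2\tau^2h_+^*.$$

Case 2): $p=1$ and $\nu<1$. Here $\Theta(X)=\min_{Q\in\mathcal G_n}\langle Q,X\rangle$. Let $\tau=\tau_0\delta$ with $0<\tau_0\le1/2$, and define
$$B^{-1}=(1+\tau)I+\tau H,\qquad C=\tfrac{1+\nu}2I+\nu\tau(1+\tau)H+\tfrac12\nu\tau^2L.$$
Again (1.2) holds. For fixed $Q\in\mathcal G_n$, the minimizer of $f(X)+\nu\langle Q,X\rangle$ over $\mathcal S^n$ is $X_Q=C-\nu B^{-1}QB^{-1}$. Its eigenvalues are $(1\pm\nu)/2+O(\tau)$. For a small enough constant $\tau_0$, we therefore have $X_Q\in\mathcal C$ for all $Q$. The value at $X_Q$ is
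$$\nu\langle Q,C\rangle-\tfrac12\nu^2\operatorname{tr}(QB^{-1}QB^{-1})=\text{const}+\tfrac12\nu^2\tau^2h_-(Q).$$
Minimizing over $Q$ gives $F^*=\text{const}+\frac12\nu^2\tau^2h_-^*$. □

Combining these theorems with Corollary 3.2 gives the classification.

**Corollary 5.1.** *Assume P $\neq$ NP. Fix a rational $p\in(0,1]$, and let $\nu$ be a positive rational or $\infty$. For rational $\delta\in(0,1/2]$, let $\rho(\delta)$ be the infimum of the factors within which $F^*$ can be approximated in polynomial time, given $n$, $r$, $C$ and a matrix $B$ satisfying (1.2). Then there are $c=c(p,\nu)>0$ and an absolute constant $c'$ such that*
$$c\,\delta^{k}\le\rho(\delta)-1\le c'\delta^{k},\qquad k=\begin{cases}1&\text{if }p<1\text{ and }2(1-p)\nu<1,\\2&\text{otherwise.}\end{cases}$$
*The same bounds hold if $B$ is required to be diagonal.*

**Remark 5.1.** The hard instances have $r=n/4$ or $r=n/2$, and we make no hardness claim for fixed $r$. The lower bounds concern global solution of the subproblem, which is what the method of [15] uses. They do not exclude variable metric methods that need only a sufficient decrease at each step.

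## A Appendix

The proof of Lemma 4.1 uses two known facts.

**(F1)** Maximum cut has a hardness gap on simple graphs of maximum degree three [1, 3]. For such a graph with $v$ vertices and adjacency matrix $A_G$, put $\operatorname{val}=\min_{s\in\{\pm1\}^v}s^TA_Gs$. There is $\eta>0$ such that, given the graph and an integer $\theta_0$, it is NP-hard to distinguish $\operatorname{val}\le\theta_0$ from $\operatorname{val}\ge\theta_0+\eta v$. We may assume that $v$ exceeds any fixed constant. Since $A_G$ has zero diagonal, $\operatorname{val}$ is also the minimum over $[-1,1]^v$.

**(F2)** The group $SL_3(\mathbb Z)$ has property (T) [2, 12]. Thus each finite generating set has a constant $\kappa_0>0$ with the following property. In every orthogonal representation without nonzero fixed vectors, each vector $\xi$ is moved a distance at least $\kappa_0\|\xi\|$ by some generator.

Applying a spectral gap to the action by conjugation, as in Step 1 below, is familiar from quantum expanders [10]. Producing couplings as second-order effects, as in Steps 3 and 4, is the idea behind perturbative gadgets [13].

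**Proof of Lemma 4.1.** Take an instance of the problem in (F1).

*Step 1: two permutations.* For large $v$, the interval $[v^2,2v^2]$ contains distinct primes $q_1,\dots,q_v$. Let $\mathcal P_i$ be the projective plane over $\mathbb F_{q_i}$. Its number of points $m_i$ lies in $[m_0,4m_0]$, where $m_0=v^4+v^2+1$. Index the coordinates of $\mathbb R^N$, $N=\sum_im_i$, by the disjoint union of these planes. For $s\in\mathbb R^v$, let $\Sigma_s$ be the diagonal matrix equal to $s_i$ on $\mathcal P_i$.

The group $SL_3(\mathbb Z)$ permutes each plane. It is generated by $I+e_1e_2^T$ and the cyclic permutation matrix, since conjugates and commutators of these give all matrices $I+e_ie_j^T$ with $i\ne j$. Let $\Pi_1,\Pi_2\in\mathcal O^N$ be the permutation matrices of these two generators, and put $\Pi_0=I$. We claim that for each $W\in\mathcal O^N$ there is $s\in[-1,1]^v$ with

$$\|W-\Sigma_s\|_F\le\kappa_0^{-1}\max_{k=1,2}\|\Pi_kW\Pi_k^T-W\|_F+\sqrt{6v}.\tag{A.1}$$

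Let $\bar W$ be obtained by averaging the entries of $W$ over each orbit of pairs of indices. This is the projection of $W$ onto the matrices fixed under conjugation. By (F2), $\|W-\bar W\|_F$ is at most the first term on the right of (A.1).

The action on each plane is doubly transitive. For $i\ne j$, the action on $\mathcal P_i\times\mathcal P_j$ is transitive. Indeed, $SL_3(\mathbb Z)$ maps onto $SL_3(\mathbb F_{q_i})\times SL_3(\mathbb F_{q_j})$, by the Chinese remainder theorem applied to elementary matrices. Hence the diagonal part of $\bar W$ is some $\Sigma_s$ with $s\in[-1,1]^v$. Writing $\mathbf 1_i$ for the indicator vector of $\mathcal P_i$, we have
$$\|\bar W-\Sigma_s\|_F^2=\sum_{i\ne j}\frac{(\mathbf 1_i^TW\mathbf 1_j)^2}{m_im_j}+\sum_i\frac{(\mathbf 1_i^TW\mathbf 1_i-m_is_i)^2}{m_i(m_i-1)}.$$
The first sum is at most $v$, since the vectors $\mathbf 1_i/\sqrt{m_i}$ are orthonormal. Each term of the second is at most $4m_i/(m_i-1)\le5$. This proves (A.1).

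*Step 2: six coupled orthogonal matrices.* Define a symmetric zero-one matrix $\Lambda\in\mathcal S^N$ as follows. For each edge $\{i,j\}$ and each $k\le m_0$, join the $k$th point of $\mathcal P_i$ to the $k$th point of $\mathcal P_j$. Then
$$\|\Lambda\|_2\le3,\qquad\operatorname{tr}(\Sigma_s\Lambda\Sigma_s\Lambda)=m_0\,s^TA_Gs.$$
For a large integer $\ell$, set
$$E_{12}=\Lambda,\qquad E_{1b}=\ell I,\qquad E_{2b}=\ell\,\Pi_{b-3}\qquad(b=3,4,5).$$
Let all other $E_{ab}$ with $1\le a\le b\le6$ be zero, and put $E_{ba}=E_{ab}^T$. For $W_1,\dots,W_6\in\mathcal O^N$, define
$$\Phi(W_1,\dots,W_6):=\sum_{a<b}\operatorname{tr}(W_aE_{ab}W_bE_{ab}^T)=\operatorname{tr}(W_1\Lambda W_2\Lambda)-6\ell^2N+\tfrac12\ell^2\sigma^2,$$
where
$$\sigma^2=\sum_{b=3}^5\left(\|W_1^T+W_b\|_F^2+\|W_2^T+\Pi_{b-3}W_b\Pi_{b-3}^T\|_F^2\right).$$
Put $\theta_1=m_0\theta_0-6\ell^2N$. If $\operatorname{val}\le\theta_0$, an optimal sign vector $s$ gives

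$$\Phi(\Sigma_s,\Sigma_s,-\Sigma_s,-\Sigma_s,-\Sigma_s,\Sigma_s)\le\theta_1.\tag{A.2}$$

These six matrices are symmetric, and their traces add up to zero.

For arbitrary $W_a\in\mathcal O^N$, the triangle inequality gives $\|W_2-\Pi_kW_1\Pi_k^T\|_F\le2\sigma$ for $k=0,1,2$. Hence $\|W_1-\Pi_kW_1\Pi_k^T\|_F\le4\sigma$. By (A.1), both $W_1$ and $W_2$ are within $O(\sigma+\sqrt v)$ of the same $\Sigma_s$. With absolute constants, it follows that
$$\begin{aligned}\Phi+6\ell^2N&\ge m_0\operatorname{val}-O\big(\sqrt N(\sigma+\sqrt v)\big)+\tfrac12\ell^2\sigma^2\\&\ge m_0\operatorname{val}-O\big(N/\ell^2+\sqrt{Nv}\big).\end{aligned}$$
Recall that $m_0v\le N\le4m_0v$. We can therefore fix $\ell$ so that, for all large $v$,

$$\operatorname{val}\ge\theta_0+\eta v\quad\Longrightarrow\quad\Phi\ge\theta_1+\eta N/8\ \text{ everywhere}.\tag{A.3}$$

From here on, constants may depend on $\ell$.

*Step 3: a lower bound on one orthogonal group.* Let $m=6N$ and $D=\operatorname{Diag}(I,2I,\dots,6I)$. For a small $\epsilon>0$, let $A$ have the blocks $\epsilon|a-b|E_{ab}$. For $U\in\mathcal O^m$ with blocks $U_{ab}$, put
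$$\Psi(U):=2\psi(U)+2\operatorname{tr}D^2=\sum_{a\ne b}\left(|a-b|^2\|U_{ab}\|_F^2-2\epsilon|a-b|\langle E_{ab},U_{ab}\rangle\right).$$
Let $U$ minimize $\Psi$. From $\Psi(U)\le\Psi(I)=0$ and the Cauchy–Schwarz inequality, we get $\sum_{a\ne b}\|U_{ab}\|_F^2=O(\epsilon^2N)$. Let $W_a$ be an orthogonal polar factor of $U_{aa}$. The singular values of $U_{aa}$ lie in $[0,1]$, so
$$\|U_{aa}-W_a\|_*\le N-\|U_{aa}\|_F^2=O(\epsilon^2N).$$
For $a<b$ we have $\sum_kU_{ka}^TU_{kb}=0$. Each term with $k\notin\{a,b\}$ has nuclear norm at most $\|U_{ka}\|_F\|U_{kb}\|_F=O(\epsilon^2N)$. Therefore

$$\|W_a^TU_{ab}+U_{ba}^TW_b\|_*=O(\epsilon^2N).\tag{A.4}$$

Fix $a<b$ and abbreviate
$$X=|a-b|U_{ab},\quad X'=-|a-b|W_aU_{ba}^TW_b,\quad E=E_{ab},\quad E'=-W_aE_{ab}W_b.$$
The terms $(a,b)$ and $(b,a)$ of $\Psi(U)$ add up to

$$\|X\|_F^2+\|X'\|_F^2-\epsilon\langle E+E',X+X'\rangle-\epsilon\langle E-E',X-X'\rangle.\tag{A.5}$$

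The last term is $O(\epsilon^3N)$, by (A.4) and $\|E-E'\|_2=O(1)$. By completing squares, the sum of the other terms is at least
$$-\tfrac12\epsilon^2\|E+E'\|_F^2=\epsilon^2\left(\operatorname{tr}(W_aEW_bE^T)-\|E\|_F^2\right).$$
With $e_0:=\sum_{a<b}\|E_{ab}\|_F^2$, we conclude that

$$\min_{\mathcal O^m}\Psi\ge\epsilon^2(\min\Phi-e_0)-O(\epsilon^3N).\tag{A.6}$$

*Step 4: a symmetric witness.* Suppose that $\operatorname{val}\le\theta_0$, and let $W_1,\dots,W_6$ be the matrices in (A.2). Put $S_0=\operatorname{Diag}(W_1,\dots,W_6)$. Let $T$ have zero diagonal blocks and
$$T_{ab}=\frac{\epsilon}{2|a-b|}(E_{ab}-W_aE_{ab}W_b)\qquad(a\ne b).$$
Then $T$ is symmetric, $S_0T=-TS_0$, and $\|T\|_2=O(\epsilon)$. Thus $(S_0+tT)^2=I+t^2T^2$, so the inertia of $S_0+tT$ does not depend on $t$. It follows that
$$S:=(S_0+T)(I+T^2)^{-1/2}$$
is symmetric and orthogonal, has trace zero, and satisfies $\|S-S_0-T\|_2=O(\epsilon^2)$. Substituting the blocks of $T$ for those of $U$ in (A.5) gives $X=X'=\epsilon(E+E')/2$. Hence, by (A.2),

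$$\Psi(S)\le\epsilon^2(\theta_1-e_0)+O(\epsilon^3N).\tag{A.7}$$

Fix a rational $\epsilon>0$ so small that $\|A\|_2\le1$ and the error terms in (A.6) and (A.7) are each at most $\epsilon^2\eta N/32$. Define $\theta$ by
$$2\theta+2\operatorname{tr}D^2=\epsilon^2(\theta_1-e_0+\eta N/32).$$
If $\operatorname{val}\le\theta_0$, then (A.7) gives case (i) of the lemma. If $\operatorname{val}\ge\theta_0+\eta v$, then (A.3) and (A.6) give case (ii) with $\gamma_0=\epsilon^2\eta/192$. The construction has $m=O(v^5)$ and takes polynomial time. □
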